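# Null-Preserving Interventions for Causal Decomposition Analysis with Allowability Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal decomposition analysis (CDA) reports how much an outcome disparity would shrink if a disparity in treatment were removed. Its usual intervention can report a large change even when the two groups are identical. We ask whether another intervention can avoid this without consulting non-allowable covariates, and at what statistical cost. We treat the estimand itself as a choice to be optimized. For a categorical treatment whose probabilities are $s$-smooth in $d$ continuous allowable covariates, no such intervention has a root-$n$ estimable effect. When $s>d/2$, so that the usual estimand is root-$n$ estimable, the best rate over all such interventions and all estimators is exactly $n^{-2s/(4s+d)}$. The obvious repair, changing as few treatments as possible, does not attain it. Every repair that works stratum by stratum has rate exponent at most $s/(2s+d)$. So does every repair that changes a share of treatments bounded by a multiple of the $L^p$ treatment disparity, for any $p<2$. The optimal intervention pools strata through the $L^2$ disparity. Root-$n$ estimation returns if non-allowable covariates may be consulted.

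## 1 Introduction

In CDA, an analyst imagines giving a disadvantaged group the treatment distribution of an advantaged group, within levels of covariates judged allowable (Jackson, 2021). Non-allowable covariates may be used to control confounding, but they may not guide the intervention. Jackson, Chang, Meche and Nguyen (2026) develop a broad family of estimators, and an influence function, for the case where every disadvantaged person receives a fresh random draw of treatment.

That intervention, which we call *random equalization*, also severs the link between treatment and non-allowable covariates in one group only. This is deliberate. It has the consequence that the reported reduction need not vanish when there is no treatment disparity to remove (Yu and Elwert, 2025). An analyst who wants it to vanish can let the intervention keep some of the treatments that people would have received anyway. There are infinitely many ways to do so, and each defines a different estimand. We ask which of them can be estimated best, and how well.

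### 1.1 Contributions & Related Literature

We show that an equalizing intervention can have any two of the following properties, but not all three: it does not consult non-allowable covariates; it reports zero for identical groups; its effect is root-$n$ estimable. We find the optimal rate under the first two, and construct an intervention and an estimator that attain it. We also find a sharp threshold, at $p=2$, in how sparing of changes an optimal intervention can be.

The closest work is that of Yu and Elwert (2025) and Levis et al. (2024). Yu and Elwert diagnose the problem and isolate a root-$n$ estimable prevalence component that vanishes under equal treatment rates. That component compares two randomized arms, whereas we keep the comparison with current practice. Lundberg (2024) randomizes both groups, whereas we leave the advantaged group alone. Miles (2023) identifies a related null failure in mediation analysis.

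Levis et al. describe interventions as couplings of the natural and target treatments, and show that the maximal coupling minimizes certain worst-case bounds under unmeasured confounding. We borrow their viewpoint. In their setting, all couplings have the same effect when confounders are measured. In CDA they do not, because $N$ below is measured but may not be consulted. Optimal couplings of covariates are used to define decompositions in arXiv:2612.12544. To our knowledge, no earlier work bounds estimation error over all admissible couplings, or finds the one that is easiest to estimate.

Our tools come from functional estimation. The exponent $2s/(4s+d)$ is that of nonparametric testing (Ingster, 1993). The contrast between estimating $L^1$ and $L^2$ norms, and the use of moment matching, are due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Han, Jiao and Mukherjee (2020). Theorem 2(b) is akin to tolerant testing bounds (Canonne et al., 2022; Kania et al., 2025). Those results concern a given norm, while here the functional is unspecified and may be arbitrarily irregular. Our estimator combines undersmoothing on separate subsamples (Newey and Robins, 2018), Taylor bias correction (Koltchinskii and Li, 2023), and doubly robust pseudo-outcomes (Robins, Rotnitzky and Zhao, 1994).

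### 1.2 Motivating Example & Notation

Suppose each patient's insurance covers one of two antihypertensive drugs, each equally often. Blood pressure is controlled exactly when the covered drug is prescribed, and clinicians prescribe it 75% of the time. Insurance is non-allowable, and the two social groups are identical in every respect. Under random equalization, a disadvantaged patient gets the covered drug half of the time. Uncontrolled hypertension in that group rises from 25% to 50%. CDA thus reports that removing a treatment disparity of zero would create an outcome disparity of 25 percentage points.

Let $G=1$ and $G=0$ denote the disadvantaged and advantaged groups. Let $Z\in\{1,\dots,K\}$, $K\ge2$, be the point of intervention and $Y\in[0,1]$ the outcome, with potential outcomes $Y(z)$. Let $A\in[0,1]^d$ collect the outcome- and intervention-allowable covariates, let $N$ be the non-allowables, and put $X=(A,N)$. We observe independent samples of size $n$ from the two group laws $P=(P_0,P_1)$. The group $G=1$ is the standard population, as in the application of Jackson et al. (2026).

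Define vectors in $\mathbb R^K$ by
$$\lambda_{gz}(A)=P_g(Z=z\mid A),\qquad e_z(X)=P_1(Z=z\mid X),\qquad \mu_z(X)=E_1[Y\mid Z=z,X].$$
The treatment disparity is $\Delta=\lambda_0-\lambda_1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p(P_1)$ norm. Throughout,
$$r_n=n^{-2s/(4s+d)}.$$

### 1.3 Outline of the Paper

Section 2 defines the interventions and the model. Section 3 gives lower bounds, and Section 4 gives interventions and estimators that attain them. Section 5 offers guidance. All proofs are in the Supplemental Material.

## 2 Equalizing Interventions

### 2.1 Rules and Estimands

**Definition 2.1 (Allowable Rule).** An allowable rule $k$ assigns to each law $P$ a Markov kernel $k_P(z'\mid z,a)$ such that
$$\sum_z\lambda_{1z}(a)\,k_P(z'\mid z,a)=\lambda_{0z'}(a)\quad\text{for all $z'$ and almost all $a$.}$$
A member of group $G=1$ with natural treatment $Z$ receives $Z^*\sim k_P(\cdot\mid Z,A)$, drawn with independent randomness.

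The rule may depend on the population in any way, but it never looks at a person's $N$. Its *disparity reduction* and its *turnover* are
$$\psi_k(P)=E_1[Y]-E_1[Y(Z^*)],\qquad m_k(P)=P_1(Z^*\ne Z).$$

**Definition 2.2 (Null Preservation).** The null error $b_k$ is the supremum of $|\psi_k(P)|$ over laws in the model with $P_0=P_1$. The rule is *null-preserving* if $b_k=0$.

This is a weak requirement, since it concerns only groups with the same joint law of $(A,N,Z,Y)$.

**Definition 2.3 (Stratum-Wise and Sparing Rules).** A rule is *stratum-wise* if its kernel at $a$ is a measurable function of $a$ and of the two groups' conditional laws of $(N,Z,Y)$ given $A=a$. For $p\ge1$, it is *$L^p$-sparing* if $m_k(P)\le C\|\Delta\|_p$ throughout the model, for some constant $C$.

Sparing rules are null-preserving. The least possible turnover is of order $\|\Delta\|_1$. A rule is therefore $L^1$-sparing exactly when it makes at most a constant multiple of the necessary number of changes.

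### 2.2 Assumptions

Fix $s>0$, $L\ge1$, $0<\kappa\le1/(2K)$ and $0<c_A\le1\le C_A$.

**Assumption 1 (Identification).** In group $G=1$, $Y=Y(Z)$ and $Y(z)\perp Z\mid X$. Also, $e_z\ge\kappa$ and $\lambda_{0z}\ge\kappa$ for every $z$.

**Assumption 2 (Smoothness).** In each group, $A$ has a density with values in $[c_A,C_A]$. Each $\lambda_{gz}$ lies in the Hölder ball $H(s,L)$: with $\ell=\lceil s\rceil-1$, its derivatives of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

**Assumption 3 (Product Rate).** From a fixed fraction of the sample one can build estimators $\hat e_z\ge\kappa$ and $\hat\mu_z\in[0,1]$ such that, uniformly over the model,
$$E\sum_z\|\hat e_z-e_z\|_2\,\|\hat\mu_z-\mu_z\|_2\le Cn^{-1/2}.$$

Assumption 3 is the usual condition for doubly robust estimation, and only our upper bounds use it. Under Assumption 1, $E_1[Y(Z^*)]=E_1\sum_zk_P(z\mid Z,A)\mu_z(X)$, so every $\psi_k$ is identified.

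Our lower bounds use the following version of the motivating example.

**Definition 2.4 (Test Family).** Let $\xi\in H(s,1)$ with $|\xi|\le1/(2K)$. Under $P^\xi$:

- $A$ is uniform in both groups.
- $\lambda_1=(1/K,\dots,1/K)$ and $\Delta=(\xi,-\xi,0,\dots,0)$.
- Given $(A,Z)$, in both groups, $N$ equals $Z$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,K\}$.
- $Y(z)=\mathrm I(z\ne N)$.

The test family satisfies Assumptions 1–3. Its law $P_1$ is fixed, so $e$ and $\mu$ are known. The two groups are identical when $\xi=0$.

The model $\mathcal P$ is any set of laws that satisfy Assumptions 1 and 2 and that includes the test family. The minimax risk of a rule is
$$R_n(k)=\inf_{\hat\psi}\,\sup_{P\in\mathcal P}E|\hat\psi-\psi_k(P)|.$$

## 3 Limits on Null-Preserving Interventions

### 3.1 All Allowable Rules

**Theorem 1.** *For every $s>0$ there is $c>0$, depending only on $(s,d,K)$, such that for every $n$ and every allowable rule $k$,*
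$$b_k+2R_n(k)\ge c\,r_n.$$
*If $k$ is null-preserving, any confidence interval with 95% coverage throughout $\mathcal P$ has expected length at least $c\,r_n$ at a law with identical groups.*

Since $\sqrt n\,r_n\to\infty$, no null-preserving rule is root-$n$ estimable, at any finite smoothness. The theorem covers rules chosen with knowledge of $n$. It also shows that root-$n$ estimability forces a null error much larger than $n^{-1/2}$.

The reason is that, in the test family, every change of treatment does harm on average, whichever way it goes. Disparities of opposite signs in different strata therefore cannot cancel. Any estimator of $\psi_k$ must then detect a treatment disparity of unknown shape.

### 3.2 Stratum-Wise and Sparing Rules

The two most natural kinds of repair are harder still to estimate.

**Theorem 2.** *Let $s>0$, let $\alpha>s/(2s+d)$, and fix an allowable rule $k$.*

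*(a) If $k$ is stratum-wise and null-preserving, then $\limsup_n n^\alpha R_n(k)=\infty$.*

*(b) If $k$ is $L^p$-sparing for some $p<2$, then $\lim_n n^\alpha R_n(k)=\infty$.*

The exponent $s/(2s+d)$ is that of estimating the entire function $\Delta$. For these rules, averaging over strata gains no power of $n$. Both parts apply to the maximal coupling.

## 4 Estimation Strategies

### 4.1 Redraw Rules

Choose a function $\gamma(a)\in[0,1]$ such that $\gamma\lambda_1+\Delta\ge0$ in every coordinate. With probability $1-\gamma(A)$, keep the natural treatment. Otherwise, draw a treatment from the probability vector $\lambda_1+\Delta/\gamma$.

Given $A$, the result has law $(1-\gamma)\lambda_1+\gamma\lambda_1+\Delta=\lambda_0$, so this is an allowable rule. Its turnover is at most $E_1[\gamma]$, and its disparity reduction is
$$\Psi(\gamma)=E_1\big[\gamma(A)Y-\{\gamma(A)\lambda_1(A)+\Delta(A)\}^\top\mu(X)\big].\tag{1}$$

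Random equalization is $\gamma\equiv1$. The *least-redraw rule* takes the smallest feasible value,
$$\gamma_{\min}=\max_z(-\Delta_z/\lambda_{1z})\le|\Delta|/\kappa.$$
It is stratum-wise and $L^1$-sparing. For binary $Z$ it is the maximal coupling.

### 4.2 The Pooled Rule

For $t>0$ and $x\in\mathbb R^K$, put
$$g_t(x)=\frac1{2\kappa}\Big(t+\frac{|x|^2}{t}\Big),\qquad F_t(x)=\frac{g_t(x)}{1+g_t(x)}.$$

**Definition 4.1 (Pooled Rule).** Let $\rho=\|\Delta\|_2$. The pooled rule is the redraw rule with $\gamma(a)=F_\rho(\Delta(a))$ if $\rho>0$, and $\gamma\equiv0$ if $\rho=0$.

The rule is feasible. Writing $g=g_\rho(\Delta)$, we have $g\ge|\Delta|/\kappa$, and so
$$\gamma\lambda_1+\Delta=\frac{g\lambda_0+\Delta}{1+g}\ge0.$$
Its turnover is at most $E_1[g]=\rho/\kappa$, so it is $L^2$-sparing. It changes nothing whenever $\Delta=0$, however else the groups differ. Its definition involves neither $n$ nor $s$.

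For intuition, feasibility forces $\gamma$ to lie above a function with a kink at $\Delta=0$. The least-redraw rule follows that kink in every stratum. The pooled rule covers it with a parabola whose width is set by the overall disparity. This leaves only one kink, at $\rho=0$.

### 4.3 The Estimator

Split each sample into a fixed number of blocks, and use separate blocks for each ingredient below. Partition $[0,1]^d$ into cubic cells of side $h$. A *pilot fit* $\hat\lambda_g$ is a least-squares polynomial fit of degree $\ell$ in each cell; Lemma S.3 gives the details. A pilot fit of $\Delta$ is $\hat\lambda_0-\hat\lambda_1$. Fix an integer $J$ with $J+1\ge4s/(2s-d)$.

1. **Overall disparity.** Average the inner product of two independent pilot fits of $\Delta$ over a $G=1$ block, and call the result $\hat Q$. Let $\hat\rho^{\,2}$ be $\hat Q$ truncated to $[r_n^2,2]$.

2. **Redraw probability.** With $F=F_{\hat\rho}$ and independent pilot fits $\hat\Delta_0,\dots,\hat\Delta_J$, set
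$$\hat\gamma=\sum_{j=0}^J\frac1{j!}\,D^jF(\hat\Delta_0)\big[\hat\Delta_1-\hat\Delta_0,\dots,\hat\Delta_j-\hat\Delta_0\big].\tag{2}$$

3. **Pseudo-outcomes.** Set $\tilde Y_z=\hat\mu_z(X)+\mathrm I(Z=z)\{Y-\hat\mu_z(X)\}/\hat e_z(X)$.

4. **Average.** With fresh pilot fits $\hat\lambda_1$ and $\hat\Delta$, average
$$\hat\gamma(A)Y-\{\hat\gamma(A)\hat\lambda_1(A)+\hat\Delta(A)\}^\top\tilde Y$$
over a last $G=1$ block. Truncate the result to $[-1,1]$ and call it $\hat\Psi$.

No covariate density is modeled, and none needs to be smooth.

### 4.4 An Intervention that Consults Non-Allowables

For comparison, let $\gamma^\circ=|\Delta|^2/(|\Delta|^2+\kappa^2)$ and draw treatment with probabilities
$$(1-\gamma^\circ)\,e(X)+\gamma^\circ\lambda_1(A)+\Delta(A).\tag{3}$$
Each coordinate equals $(1-\gamma^\circ)(e_z+\Delta_z)+\gamma^\circ\lambda_{0z}$, which is at least $\kappa-(1-\gamma^\circ)|\Delta|\ge\kappa/2$. The conditional mean of (3) given $A$ is $\lambda_0$. The disparity reduction is $\Psi(\gamma^\circ)$, which vanishes when $\Delta=0$. This intervention is not an allowable rule, because it consults $N$ through $e(X)$.

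### 4.5 Attained Rates

**Theorem 3.** *Let $s>d/2$ and let Assumptions 1–3 hold. Uniformly over $\mathcal P$:*

*(a) For the pooled rule, $\hat\Psi$ with $1/h=\lceil n^{2/(4s+d)}\rceil$ has mean absolute error $O(r_n)$.*

*(b) The reduction under the least-redraw rule can be estimated with mean absolute error $O(n^{-s/(2s+d)})$.*

*(c) The reductions under random equalization and under (3) can be estimated with mean absolute error $O(n^{-1/2})$.*

Theorems 1–3 together answer our question.

**Corollary.** *Under the conditions of Theorem 3,*
$$\inf_{k\ \text{allowable, null-preserving}}R_n(k)\asymp n^{-2s/(4s+d)}.$$
*Among stratum-wise null-preserving rules, the best rate exponent is $s/(2s+d)$. Among $L^p$-sparing rules, it is $s/(2s+d)$ for $1\le p<2$ and $2s/(4s+d)$ for $p\ge2$.*

**Table 1.** Properties of the interventions when $s>d/2$.

| Intervention | Does not consult $N$ | Null-preserving | Stratum-wise | Rate exponent |
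|---|---|---|---|---|
| Random equalization | ✓ | ✗ | ✓ | $1/2$ |
| Intervention (3) | ✗ | ✓ | ✓ | $1/2$ |
| Least-redraw rule | ✓ | ✓ | ✓ | $s/(2s+d)$ |
| Pooled rule | ✓ | ✓ | ✗ | $2s/(4s+d)$ |

## 5 Conclusion

The nonzero null value of random equalization cannot be removed at no cost. Once non-allowable covariates are off limits, removing it means giving up root-$n$ estimation. Comparing Theorem 1 with Theorem 3(c) shows that the allowability restriction is what creates the conflict.

Random equalization remains the right choice when ending the influence of non-allowable covariates is itself the aim, since a rule that keeps natural treatments keeps some of that influence. When the aim is to measure what closing the treatment gap would achieve, the pooled rule is optimal in rate. Its drawback is that it changes some treatments in strata with no disparity, whenever there is a disparity elsewhere. By Theorem 2(b), no rate-optimal rule stays within a constant factor of the minimal turnover.

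Our results have limits. The lower bounds hold for all $s>0$, but the upper bounds require $s>d/2$ and a bandwidth chosen with knowledge of $s$. Theorem 2 determines exponents and not logarithmic factors. We have not studied finite-sample performance, or continuous treatments whose effects are smooth in the dose.

## A Supplemental Material

Constants $c,C$ may change from line to line. They never depend on $n$ or on $P\in\mathcal P$. We write TV for total variation distance.

### A.1 Common Constructions

**Lemma S.1.** *For every allowable rule and every law in the test family,*
$$\psi_k(P^\xi)=-\tfrac12m_k(P^\xi),\qquad m_k(P^\xi)\ge\int|\xi|.$$

*Proof.* Given $(A,Z)$, the variables $Z^*$ and $N$ are independent. Hence
$$P_1(Z^*=N)=\tfrac12P_1(Z^*=Z)+\tfrac1{2K},\qquad P_1(Z=N)=\tfrac12+\tfrac1{2K}.$$
Their difference is $\psi_k$. Also, $P_1(Z^*=1\mid A)-P_1(Z=1\mid A)=\xi(A)$, so $P_1(Z^*\ne Z\mid A)\ge|\xi(A)|$. ∎

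Fix a nonzero smooth $\varphi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$, and put $I_\varphi=\int\varphi$. For an integer $1/h$ and a shift $o\in[0,1)^d$, let
$$\xi(a)=\sum_{j\in\mathbb Z^d}y_j\,\varphi(a/h-j-o).\tag{4}$$
The bumps lie in disjoint cells, of which at most $(2/h)^d$ meet $[0,1]^d$. By scaling, there is $c_0=c_0(s,d,K)>0$ such that $P^\xi$ is in the test family whenever all $|y_j|\le c_0h^s$.

Only the pairs $(A,Z)$ in group $G=0$ carry information about $\xi$. The likelihood ratio of one such pair, relative to $\xi=0$, is $1+\xi(A)W$ with $W=K\{\mathrm I(Z=1)-\mathrm I(Z=2)\}$. When $\xi=0$, $W$ is independent of $A$, with mean $0$ and variance $2K$.

### A.2 Proof of Theorem 1

Take $o=0$, $1/h=\lceil n^{2/(4s+d)}\rceil$ and $M=c_1h^s$ with $c_1\le c_0$. Let the $y_j$ be independent and uniform on $\{-M,M\}$. Put $x=2Knh^dM^2$.

Let $\xi'$ be an independent copy of $\xi$. The $\chi^2$ divergence of the resulting mixture from the law of the data under $\xi=0$ satisfies
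$$1+\chi^2=E\Big(1+2K\!\int\xi\xi'\Big)^n\le E\exp\Big(2Kn\!\int\xi\xi'\Big)\le(\cosh x)^{h^{-d}}\le\exp(h^{-d}x^2/2).$$
Here $h^{-d}x^2=4K^2c_1^4n^2h^{4s+d}\le4K^2c_1^4$. Choose $c_1$ so small that $\mathrm{TV}\le\sqrt{\chi^2}/2\le1/2$.

By Lemma S.1, every component of the mixture has $\psi_k\le-\delta$, where $\delta=MI_\varphi/2\ge c\,r_n$. At $\xi=0$ we have $|\psi_k|\le b_k$.

Let $\hat\psi$ have maximal risk $R$. The mean of $\min(|\hat\psi|,\delta)$ is at least $\delta-R$ under the mixture, and at most $R+b_k$ under $\xi=0$. These means differ by at most $\delta/2$. Hence $b_k+2R\ge\delta/2$.

Now let $k$ be null-preserving. A 95% interval meets $(-\infty,-\delta]$ with probability at least $0.95$ under the mixture, and so with probability at least $0.45$ under $\xi=0$. Under $\xi=0$ it also contains $0$ with probability at least $0.95$. Its expected length there is at least $0.4\delta$. ∎

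### A.3 Proof of Theorem 2

Put $\alpha_0=s/(2s+d)$. Write $E_\nu m_k$ for the mean of $m_k(P^\xi)$ when the $y_j$ in (4) are drawn independently from $\nu$.

**Lemma S.2.** *Let $\alpha_1>\alpha_0$ and $1/h=\lceil n^{1/(2s+d)}\rceil$. There is an integer $D\ge1$ with the following property for all large $n$. If $\nu,\nu'$ are finitely supported on $[-n^{-\alpha_1},n^{-\alpha_1}]$ and share their first $D$ moments, then for every shift $o$,*
$$|E_\nu m_k-E_{\nu'}m_k|\le4R_n(k)+1/n.$$

*Proof.* Put $M=n^{-\alpha_1}$ and $x=2Knh^dM^2\le2Kn^{-2(\alpha_1-\alpha_0)}$. For large $n$, we have $M\le c_0h^s$ and $x\le1$.

Condition on the $A_i$ of group $G=0$. Both mixtures are then products over cells. Consider a cell with $n_j$ observations, and let $\varphi_i$ be the value of its bump at $A_i$. The two mixture likelihood ratios in this cell differ by
$$\sum_{S:\,|S|>D}\Big(\int y^{|S|}\,d(\nu-\nu')\Big)\prod_{i\in S}\varphi_iW_i,$$
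where $S$ ranges over subsets of the cell's observations. The summands are orthogonal under $\xi=0$. The second moment is therefore at most $4\sum_{l>D}\binom{n_j}l(2KM^2)^l$.

Since $E\binom{n_j}l\le(nh^d)^l/l!$, the expectation of this bound is at most $4x^{D+1}$. By Cauchy–Schwarz, the expected TV distance in the cell is at most $x^{(D+1)/2}$. Summing over cells gives
$$\mathrm{TV}\le(2/h)^dx^{(D+1)/2}.$$
This is at most $1/n$ for large $n$ if $(\alpha_1-\alpha_0)(D+1)>2$.

On the test family $\psi_k\in[-1/2,0]$, so we may truncate any estimator to that interval. Then $|E_\nu\psi_k-E_{\nu'}\psi_k|\le2R_n(k)+\mathrm{TV}/2$. Apply Lemma S.1. ∎

It suffices to prove both parts for $\alpha_0<\alpha<2\alpha_0$, so that $\alpha<1$. Fix $\alpha_1\in(\alpha_0,\alpha)$, and take $D$ from Lemma S.2.

**Part (a).** On the test family, a stratum-wise rule has turnover $\int\Gamma(\xi(a),a)\,da$ for a measurable function $\Gamma$. Let $\bar\Gamma(y)=\int\Gamma(y,a)\,da$ be its turnover for the constant function $\xi\equiv y$. By Lemma S.1 and null preservation, $\bar\Gamma(0)=0$ and $|y|\le\bar\Gamma(y)\le1$. Define
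$$\Phi(y)=\frac12\int_{[0,1]^d}\big\{\bar\Gamma(y\varphi(u))+\bar\Gamma(-y\varphi(u))\big\}\,du.$$
Then $\Phi$ is even, $\Phi(0)=0$, and
$$I_\varphi|y|\le\Phi(y)\le1.\tag{5}$$
If the shift $o$ is uniform, each fixed $a$ has a uniform position within its cell. So for symmetric $\nu$, the average of $E_\nu m_k$ over $o$ equals $\int\Phi\,d\nu$.

Suppose that $R_n(k)=O(n^{-\alpha})$, and put $\beta=\alpha/\alpha_1\in(1,2)$. Define coefficients $w_i$ by $\sum_{i=0}^Dw_iu^i=\prod_{j=1}^D(u-4^j)$. For small $t>0$, consider the signed measure
$$S_t=\sum_{i=0}^Dw_i\Big\{\tfrac12\delta_{2^it}+\tfrac12\delta_{-2^it}-\delta_0\Big\},$$
where $\delta_y$ is a point mass at $y$. Its total mass and odd moments vanish. For $1\le j\le D$, its moment of order $2j$ is $t^{2j}\sum_iw_i(4^j)^i=0$. Its positive and negative parts are symmetric, and their common mass does not depend on $t$.

Normalize these parts to obtain $\nu$ and $\nu'$. Apply Lemma S.2 with $n=\lfloor(2^Dt)^{-1/\alpha_1}\rfloor$, and average over $o$. Writing $Tf(t)=f(2t)$, we obtain
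$$\Big(\prod_{j=1}^D(T-4^j)\,\Phi\Big)(t)=\int\Phi\,dS_t=O(t^\beta)\qquad(t\downarrow0).\tag{6}$$

We remove the factors in (6) one at a time. Suppose $f$ is bounded near $0$ and $(T-4^j)f=O(t^\beta)$ for some $j\ge1$. Then for all $t$ below some $t_0$,
$$\frac{|f(t)|}{t^\beta}\le2^{\beta-2}\,\frac{|f(2t)|}{(2t)^\beta}+C.$$
Iterate until the argument reaches $[t_0,2t_0)$, where the ratio is bounded. Since $2^{\beta-2}<1$, this gives $f=O(t^\beta)$.

After $D$ such steps, $\Phi(t)=O(t^\beta)$. Since $\beta>1$, this contradicts (5). ∎

**Part (b).** Fix distinct points $u_0,\dots,u_D\in[-1,1]$, with Lagrange basis polynomials $l_0,\dots,l_D$. For $0<\varepsilon\le1$, put
$$q_i=\tfrac12\{l_i(\varepsilon)+l_i(-\varepsilon)\}-l_i(0).$$
Then $|q_i|\le B\varepsilon^2$ for a constant $B$. Every polynomial $f$ of degree at most $D$ satisfies $\sum_iq_if(u_i)=\tfrac12\{f(\varepsilon)+f(-\varepsilon)\}-f(0)$.

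Take $\varepsilon$ so small that $\pi=(D+1)B\varepsilon^2\le1/2$. Then
$$\nu=(1-\pi)\delta_0+\sum_iB\varepsilon^2\delta_{u_i},\qquad \nu'=(1-\pi)\frac{\delta_\varepsilon+\delta_{-\varepsilon}}2+\sum_i\{B\varepsilon^2-(1-\pi)q_i\}\,\delta_{u_i}$$
are probability measures with the same first $D$ moments. Rescale both by $M=n^{-\alpha_1}$, and take $o=0$.

The sparing property and Jensen's inequality give $E_\nu m_k\le CM\pi^{1/p}\le C'M\varepsilon^{2/p}$. Lemma S.1 gives $E_{\nu'}m_k\ge I_\varphi M\varepsilon/2$. Since $2/p>1$, a small fixed $\varepsilon$ makes the difference at least $cM$. Lemma S.2 now yields $4R_n(k)\ge cn^{-\alpha_1}-1/n$, and so $n^\alpha R_n(k)\to\infty$. ∎

### A.4 Bounds for the Estimator

Put $\sigma^2=1/(nh^d)$. All our bandwidths satisfy $h^s\le\sigma\le n^{-\eta}$ for some $\eta>0$ and all large $n$. Small $n$ only affects constants, because the final estimator is bounded. Blocks have a common size proportional to $n$.

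Each pilot fit uses a Poisson number of observations from its block, with mean half the block size. This makes different cells independent. Some block runs out with probability at most $Ce^{-cn}$. On that event we return $0$, which changes the risk negligibly, so we argue as if it never occurs.

In each cell, regress the indicators of $Z$ on the monomials of degree at most $\ell$, in coordinates rescaled to the unit cube. Call a cell *good* if it has at most $C_2nh^d$ observations and its unnormalized Gram matrix has least eigenvalue at least $c_2nh^d$. Set the fit to zero in other cells.

**Lemma S.3.** *For suitable $c_2$ and $C_2$, the pilot fit is uniformly bounded and independent across cells. Uniformly in $a$, for each fixed $q\ge1$,*
$$|E\hat\lambda_g(a)-\lambda_g(a)|\le Ch^s,\qquad E|\hat\lambda_g(a)-\lambda_g(a)|^q\le C_q\sigma^q.$$

*Proof.* By Assumption 2, the expected count and the eigenvalues of the expected Gram matrix are of order $nh^d$. Bernstein's inequality for Poisson sums, applied entrywise, shows that a cell is good except with probability $C\exp(-cnh^d)$. This is smaller than every power of $1/n$.

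In a good cell, the fit at $a$ is a weighted sum of at most $C\sigma^{-2}$ indicators. The weights are at most $C\sigma^2$ in absolute value, so the fit is bounded. They reproduce polynomials of degree $\ell$, so Taylor's theorem bounds the bias given the $A_i$ by $Ch^s$. Hoeffding's inequality bounds the conditional centered moments by $C_q\sigma^q$. Finally, $h^s\le\sigma$. ∎

**Lemma S.4.** *Let $U(a)$ be a random vector function that is independent across cells, and put $v(a)=E|U(a)-EU(a)|^2$. Let $(A_i,V_i)$ be an independent block of i.i.d. observations with $V_i$ bounded. Then the block average of $U(A_i)^\top V_i$ has variance at most*
$$Ch^d\int v+\frac Cn\int|EU|^2.$$

*Proof.* Given $U$, the mean is a sum of independent integrals over cells. By Cauchy–Schwarz, each has variance at most $Ch^d\int_{\text{cell}}v$. The variance given $U$ is at most $(C/n)\int|U|^2$. Take expectations and use $1/n\le h^d$. ∎

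**Lemma S.5.** *Let $\sigma^2\le t\le2$. Let $F:\mathbb R^K\to[0,1]$ be a nonrandom smooth function with $\|D^jF\|_\infty\le Ct^{-j/2}$ for $1\le j\le J+1$. Put $\Lambda=\|\nabla F(\Delta)\|_2$. Then steps 2–4 of Section 4.3, applied with this $F$, give*
$$E|\hat\Psi-\Psi(F(\Delta))|\le C\Big\{(h^s+n^{-1/2})(1+\Lambda)+\frac{h^{2s}+n^{-1}h^{-d/2}}t+\Big(\frac{\sigma^2}t\Big)^{(J+1)/2}\Big\}.$$

*Proof.* Fix $a$ and let $\bar\Delta=E\hat\Delta_0$. The bound on second derivatives gives
$$|\nabla F(x)|\le|\nabla F(\Delta)|+C|x-\Delta|/t.\tag{7}$$

*Bias of $\hat\gamma$.* By independence and multilinearity, the mean of (2) given $\hat\Delta_0$ is the order-$J$ Taylor polynomial of $F$ about $\hat\Delta_0$, evaluated at $\bar\Delta$. Taylor's theorem and Lemma S.3 give
$$|E\hat\gamma-F(\bar\Delta)|\le C(\sigma^2/t)^{(J+1)/2}.$$
In particular, $E\hat\gamma$ is bounded. By (7),
$$|F(\bar\Delta)-F(\Delta)|\le Ch^s\{|\nabla F(\Delta)|+h^s/t\}.$$

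*Variance of $\hat\gamma$.* By (7) and Lemma S.3, both $F(\hat\Delta_0)-F(\Delta)$ and the term $j=1$ of (2) have root mean square at most $C\sigma\{|\nabla F(\Delta)|+\sigma/t\}$. Each term with $j\ge2$ has root mean square at most $C(\sigma^2/t)^{j/2}\le C\sigma^2/t$. Thus
$$\operatorname{Var}\hat\gamma\le C\{\sigma^2|\nabla F(\Delta)|^2+\sigma^4/t^2\}.$$

*The final average.* Condition on $(\hat e,\hat\mu)$. The pseudo-outcomes are bounded, and
$$E_1[\tilde Y_z\mid X]-\mu_z=(\hat e_z-e_z)(\hat\mu_z-\mu_z)/\hat e_z.$$
Take $U=(\hat\gamma,\,-\hat\gamma\hat\lambda_1-\hat\Delta)$ and $V=(Y,\tilde Y)$. Since $\hat\gamma$ and $\hat\lambda_1$ are independent, comparison with (1) bounds the bias by
$$C\Big\{E_1\big|E\hat\gamma-F(\Delta)\big|+h^s+\sum_z\|\hat e_z-e_z\|_2\|\hat\mu_z-\mu_z\|_2\Big\}.$$
Also, $EU$ is bounded and $v\le C(\operatorname{Var}\hat\gamma+\sigma^2)$. Lemma S.4 then bounds the variance by
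$$C\{(1+\Lambda^2)/n+n^{-2}h^{-d}/t^2\}.$$
Add the bias and the standard deviation, and use Assumption 3. Truncation can only reduce the error. ∎

### A.5 Proof of Theorem 3

**Part (a).** Write $r=r_n$. The chosen bandwidth gives
$$h^s\le r,\qquad n^{-1/2}\le r,\qquad n^{-1}h^{-d/2}\le Cr^2,\qquad \sigma^2/r\le Cn^{-(2s-d)/(4s+d)}.$$
Since $s>d/2$, we have $\sigma^2\le r$ for large $n$. The choice of $J$ gives $(\sigma^2/r)^{(J+1)/2}\le Cr$.

*Step 1: estimating $\rho$.* Let $U$ be the inner product of two independent pilot fits of $\Delta$. Then $EU=|\bar\Delta|^2$ and $v\le C(|\bar\Delta|^2\sigma^2+\sigma^4)$. So $\hat Q$ estimates $\rho^2$ with bias at most $Cr(\rho+r)$. By Lemma S.4, its variance is at most $C\{(\rho+r)^2/n+r^4\}$. Hence
$$E(\hat Q-\rho^2)^2\le Cr^2(\rho+r)^2.$$
Since $\rho^2\le2$, truncation gives $|\hat\rho-\max(\rho,r)|\le|\hat Q-\rho^2|/\max(\rho,r)$. Therefore
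$$E(\hat\rho-\rho)^2\le Cr^2.\tag{8}$$

*Step 2: estimating $\Psi(F_t(\Delta))$.* Condition on $\hat\rho=t\in[r,\sqrt2]$. With $w^2=t^2+2\kappa t$,
$$F_t(x)=1-\frac{2\kappa t}{w^2}\cdot\frac1{1+|x/w|^2}.$$
Every derivative of $(1+|x|^2)^{-1}$ is bounded, so $\|D^jF_t\|_\infty\le C_jt^{-j/2}$. Since $\nabla F_t(0)=0$, we also have $\Lambda\le C\rho/t$. Lemma S.5 bounds the conditional mean absolute error for $\Psi(F_t(\Delta))$ by $Cr(1+\rho/t)$.

*Step 3: replacing $t$ by $\rho$.* Let $\gamma$ be the redraw probability of the pooled rule. The map $u\mapsto u/(1+u)$ is 1-Lipschitz on $[0,\infty)$. For $\rho>0$,
$$|g_t(x)-g_\rho(x)|\le\frac{|t-\rho|}{2\kappa}\Big(1+\frac{|x|^2}{t\rho}\Big).$$
Because $|Y-\lambda_1^\top\mu|\le1$, it follows that
$$|\Psi(F_t(\Delta))-\Psi(\gamma)|\le E_1|F_t(\Delta)-\gamma|\le\frac{|t-\rho|}{2\kappa}\Big(1+\frac\rho t\Big).$$
The same bound holds for $\rho=0$, since $F_t(0)\le t/(2\kappa)$.

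Finally, $\rho/t\le1+|t-\rho|/r$. Steps 2 and 3, followed by (8), give
$$E|\hat\Psi-\Psi(\gamma)|\le C\,E\Big[(r+|\hat\rho-\rho|)\Big(2+\frac{|\hat\rho-\rho|}r\Big)\Big]\le Cr.$$

**Part (b).** Take $1/h=\lceil n^{1/(2s+d)}\rceil$. Replace steps 1 and 2 of the estimator by
$$\hat\gamma=\max_z\{-\hat\Delta_z/\max(\hat\lambda_{1z},\kappa)\}.$$
This is a Lipschitz function of the bounded pilot fits. It equals $\gamma_{\min}$ at the true values, because $\lambda_{1z}=E_1[e_z\mid A]\ge\kappa$. By Lemma S.3, $\hat\gamma$, $\hat\lambda_1$ and $\hat\Delta$ each have pointwise mean absolute error $O(\sigma)$. The final block averages bounded terms, and the pseudo-outcome bias is controlled as in Lemma S.5. The total error is $O(\sigma+n^{-1/2})=O(n^{-s/(2s+d)})$.

**Part (c).** Apply Lemma S.5 with $t=1$ and $1/h=\lceil n^{1/(2s)}\rceil$. Take $F\equiv1$ for random equalization, and $F(x)=|x|^2/(|x|^2+\kappa^2)$ for intervention (3). Both functions have bounded derivatives of all orders. Here
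$$h^s\le n^{-1/2},\qquad \sigma^2\le Cn^{-(2s-d)/(2s)},\qquad n^{-1}h^{-d/2}=n^{-1/2}\sigma.$$
The choice of $J$ gives $\sigma^{J+1}=O(n^{-1})$. Every term of the bound is therefore $O(n^{-1/2})$. ∎
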